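\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[]{algorithm2e}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\opt}{opt}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rhop}{\rho_{\mathsf{Pearson}}}
\newcommand{\rhor}{\rho_r}

\begin{document}
\title{On the Complexity of the Monotone Measure of Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The concordant monotone correlation (CMC) is the largest correlation between monotone functions of two random variables. Etesami and Gohari (2015) extended it to partial orders, computed it in time exponential in the number of order relations, and left its complexity open. We show that computing CMC is NP-hard, even for two rankings without ties. On the other hand, for orders of width $w$ and an arbitrary joint distribution, CMC can be approximated within $\eps$ in time $2^{O(w/\sqrt{\eps})}$ times a fixed polynomial. Neither the power of $w$ nor that of $1/\eps$ can be lowered, unless 3-SAT with $s$ clauses can be solved in time $2^{O(s^\beta)}$ for some $\beta<1$. For the positive part of CMC, an efficient approximation scheme exists as soon as one of the two orders has bounded width. For arbitrary partial orders, we also reduce the exponent in the time for exact computation from quadratic to linear in the alphabet sizes.
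\end{abstract}

\section{Introduction}

Several measures of dependence between random variables $X$ and $Y$ are built from the Pearson coefficient
$$\rhop(X;Y)=\frac{\Cov(X,Y)}{\sqrt{\Var(X)\Var(Y)}}.$$
Maximizing $\rhop(f(X);g(Y))$ over all functions $f$ and $g$ gives the \emph{maximal correlation} \cite{Renyi}. On finite alphabets this is a singular value of a matrix \cite{Witsenhausen}, so it can be found in polynomial time. When the alphabets are ordered, it is natural to ask that $f$ and $g$ respect the orders. The result is the \emph{concordant monotone correlation} (CMC) of Kimeldorf, May and Sampson \cite{KMS},
$$\rhor(X;Y)=\max_{f,g}\ \rhop(f(X);g(Y)),$$
where $f$ and $g$ range over non-constant monotone (that is, non-decreasing) functions. We write $\rhor^+=\max(\rhor,0)$.

Etesami and Gohari \cite{EG} allowed the alphabets $\cX$ and $\cY$ to be partially ordered. They proved that $\rhor^+$ tensorizes and that it dominates the rank correlations of Kendall and Spearman. By tensorization, the value of $\rhor^+(X;Y)$ controls monotone functions of any number of independent copies of $(X,Y)$, which is one reason for wanting to compute it.

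The optimization problem is not convex, and the iterative method of \cite{KMS} can stop at a local maximum; see also \cite{CLS}. Theorem~3 of \cite{EG} computes CMC in time exponential in the number of strict relations of the two orders, and the complexity of CMC is posed there as an open problem. More recently, Barbarino, Gillis and Sossa \cite{BGS} studied bilinear optimization over the unit vectors of two general polyhedral cones. They proved it NP-hard, and gave heuristics and exhaustive exact methods. Their hard instances use orthants and matrices with large entries of the unfavorable sign. In CMC the matrix is a joint distribution, whose marginals also determine the two norms, so their reduction does not apply directly. We know of no published hardness result or approximation scheme for CMC.

Below, $\poly$ denotes a polynomial of absolute degree in the bit length of the input. The \emph{width} of an order is the size of its largest antichain, so total orders have width one. All algorithms are deterministic, and all errors are additive. Our contributions are the following.

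(a) If both orders have width at most $w$, then monotone functions with correlation at least $\rhor-\eps$ can be found in time $2^{O(w/\sqrt\eps)}\poly$ (Theorem~\ref{thm:main}). For the original CMC of \cite{KMS}, this is polynomial time even for $\eps=1/\log^2|\cX|$. Nothing is assumed about the distribution.

(b) If only one of the orders has width at most $w$, the same time suffices to find $(\rhor^+)^2$ within $\eps$ (Theorem~\ref{thm:main}).

(c) For arbitrary orders, CMC can be computed exactly in time $2^{O(|\cX|+|\cY|)}\poly$ (Theorem~\ref{thm:exact}). The exponent in \cite{EG} can be quadratic in the alphabet sizes, even if only cover relations are counted.

(d) Computing CMC is NP-hard, already for the empirical distribution of a sample without ties. Moreover, a smaller power of $1/\eps$ or of $w$ in (a), or of the alphabet size in (c), would solve 3-SAT with $s$ clauses in time $2^{O(s^\beta)}$ for some $\beta<1$ (Theorem~\ref{thm:hard}).\footnote{These statements are reductions. We do not assume the Exponential Time Hypothesis, of which refutations have been announced; see the discussion in \cite{Kumabe}. Excluding time $2^{O(s^\beta)}$ for each fixed $\beta<1$ is a weaker assumption.}

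We do not determine whether a polynomial-time approximation scheme exists when both widths are unbounded.

\section{Properties of CMC}

\subsection{CMC for partial orders}

The input consists of two finite partial orders and a rational pmf $p(x,y)$. A monotone function on a subset of a finite order extends to the whole order. We may therefore delete symbols of probability zero, and we assume that at least two symbols remain on each side. By Dilworth's theorem, an order of width $w$ is a disjoint union of $w$ chains, and bipartite matching finds these in polynomial time.

For functions on an alphabet we write $\langle u,v\rangle=\E[uv]$ and $\|u\|_q=(\E|u|^q)^{1/q}$. The truncation of $u$ to $[-t,t]$ is denoted by $[u]_t$. A function is \emph{standardized} if it has mean zero and variance one. An \emph{up-set} is a set whose indicator is monotone. Let $\rho_b$ be the maximum of $\rhop(1_A(X);1_B(Y))$ over non-empty proper up-sets $A$ and $B$. The next lemma is a special case of \cite[Proposition~1]{BGS}.

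\begin{lemma}\label{lem:neg}
If $\rho_b\le0$, then $\rhor=\rho_b$.
\end{lemma}
\begin{proof}
A standardized monotone $f$ is a combination of the standardized indicators of its upper level sets, with coefficients $a_i\ge0$. The triangle inequality gives $\sum a_i\ge1$. Writing $g$ in the same way with coefficients $b_j$, we get $\E[fg]\le\rho_b(\sum a_i)(\sum b_j)\le\rho_b$. The inequality $\rhor\ge\rho_b$ holds by definition.
\end{proof}

\subsection{Layers of a monotone function}

One might try to approximate CMC by searching a net of the standardized monotone functions. Such a net can be exponentially large, even for a total order.

\begin{example}
Let $\cX=\{0,\dots,n\}$ and $\Pr(X\ge i)=16^{-i}$. The indicators of $\{X\ge i\}$ and $\{X\ge j\}$ have correlation between $0$ and $4^{-|i-j|}$ for $1\le i,j\le n$. Hence their correlation matrix has its eigenvalues in $[1/3,5/3]$. Up to bounded distortion, the centered monotone functions thus form an $n$-dimensional orthant, and a net of small constant radius needs $2^{\Omega(n)}$ points.
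\end{example}

The difficulty is that the variance can be spread over many scales of probability. We will treat one scale at a time. Let $\cB(\mu)$ be the set of monotone $f:\cX\to[-1,1]$ with $\Pr(f\ne0)\le\mu$. Put $\mu_\ell=8^{-4\ell}$, and let $M$ be the least integer with $\mu_M<\min_xp(x)$. Note that $1\le M\le\poly$.

\begin{lemma}\label{lem:layers}
Every monotone $f$ with $\|f\|_2\le1$ can be written as
$$f=f_0+\dots+f_{M-1},\qquad f_\ell\in\alpha_\ell8^{2\ell}\cB(\mu_\ell),$$
where the $\alpha_\ell\ge1/M$ are integer powers of two, $\alpha_{\ell+1}/\alpha_\ell\in\{\frac12,1,2\}$, and $\sum_\ell\alpha_\ell^2\le2^{18}$.
\end{lemma}
\begin{proof}
Let $t_\ell$ be the least $t\ge0$ with $\Pr(|f|>t)\le\mu_\ell$. Then $t_0=0$ and $t_M=\max|f|$, so the functions $f_\ell=[f]_{t_{\ell+1}}-[f]_{t_\ell}$ add up to $f$. Each $f_\ell$ is a non-decreasing function of $f$, vanishes where $|f|\le t_\ell$, and is bounded by $t_{\ell+1}$. Thus $f_\ell\in\beta_\ell8^{2\ell}\cB(\mu_\ell)$ with $\beta_\ell=8^{-2\ell}t_{\ell+1}$. Since $\Pr(|f|\ge t_\ell)\ge\mu_\ell$,
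$$1\ge\E f^2\ge\sum_{\ell=1}^M(t_\ell^2-t_{\ell-1}^2)\mu_\ell\ge\frac12\sum_{\ell=1}^Mt_\ell^2\mu_\ell=2^{-13}\sum_{\ell=0}^{M-1}\beta_\ell^2.$$
Let $\alpha_\ell$ be $\max(1/M,\max_j2^{-|j-\ell|}\beta_j)$ rounded up to a power of two. Consecutive values differ by a factor of at most two, and $\sum\alpha_\ell^2\le4(1+2\sum\beta_j^2)\le2^{18}$.
\end{proof}

\subsection{Relation to rankings without ties}

For a permutation $\pi$ of $\{1,\dots,m\}$, write $\rhor(\pi)=\rhor(U;\pi(U))$ with $U$ uniform. This is the empirical CMC of $m$ sample points without ties. Every table of counts reduces to this case.

\begin{lemma}\label{lem:perm}
Let $\cX$ and $\cY$ be totally ordered, and let every $p(x,y)$ be a multiple of $1/m$. In time polynomial in $m$ one can find a permutation $\pi$ of $\{1,\dots,m\}$ with $\rhor^+(\pi)=\rhor^+(X;Y)$.
\end{lemma}
\begin{proof}
Regard the symbols as integers, and put the uniform distribution on the $m$ items $(x,y,i)$ with $1\le i\le mp(x,y)$. Rank the items lexicographically in two ways, first by $(x,-y,i)$ and then by $(y,-x,-i)$. Let $\pi$ map the first rank to the second. As $X$ and $Y$ are monotone in the respective ranks, $\rhor^+(\pi)\ge\rhor^+(X;Y)$.

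Conversely, let $f$ and $g$ be monotone for the first and second ranking. The rankings are opposite among items with a common $x$, and also among items with a common $y$. By Chebyshev's sum inequality, $\Cov(f,g\mid X)\le0$. Hence $\Cov(f,g)\le\Cov(\bar f,g)$ for $\bar f=\E[f|X]$. The function $\bar f$ is monotone in $X$, and so in the first ranking. The same argument then gives $\Cov(\bar f,g)\le\Cov(\bar f,\bar g)$ for $\bar g=\E[g|Y]$, which is monotone in $Y$. Conditional expectation does not increase variance, so $\Cov(f,g)\le\rhor^+(X;Y)\sqrt{\Var f\Var g}$.
\end{proof}

\section{Computation of CMC}

\subsection{Approximate computation}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$. Each of the following can be done in time $2^{O(w/\sqrt\eps)}\poly$.
\begin{enumerate}
\item[(i)] If $\cX$ and $\cY$ have width at most $w$, find non-constant monotone $f$ and $g$ with $\rhop(f(X);g(Y))\ge\rhor(X;Y)-\eps$.
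\item[(ii)] If $\cX$ has width at most $w$ and $\cY$ is arbitrary, find $\rhor^+(X;Y)^2$ within $\eps$.
\end{enumerate}
\end{theorem}

Under the hypothesis of (ii), we therefore get $\rhor^+$ itself within $\eps$ in time $2^{O(w/\eps)}\poly$. Both parts follow from a general result on optimization over monotone functions. In its statement, gradients are taken with respect to $\langle\cdot,\cdot\rangle$, and the output is not required to have norm at most one.

\begin{theorem}\label{thm:smooth}
Let $\cX$ have width at most $w$. Let $\Psi:\mathbb R^{\cX}\to\mathbb R$ be differentiable, with
\begin{equation}\label{eq:lip}
\|\nabla\Psi(h)-\nabla\Psi(h')\|_4\le\|h-h'\|_4\qquad\text{for all }h,h'.
\end{equation}
Suppose that at rational points $\Psi$ and $\nabla\Psi$ are rational and computable in polynomial time. For $0<\eps\le1$, one can find in time $2^{O(w/\sqrt\eps)}\poly$ a monotone function $a$ such that $\Psi(a)\ge\Psi(f)-\eps$ for every monotone $f$ with $\|f\|_2\le1$.
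\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps$ is a power of two.

(i) A pair $(f,g)$ is a function on the disjoint union of $\cX$ and $\cY$, an order of width at most $2w$. Give its elements the probabilities $p(x)/2$ and $p(y)/2$. For $\lambda\in[0,1]$, let
$$\Psi_\lambda(f,g)=\Cov(f,g)-\tfrac\lambda2(\Var f+\Var g).$$
Its gradient is
$$2\big(\E[g|X]-\E g-\lambda f+\lambda\E f,\ \ \E[f|Y]-\E f-\lambda g+\lambda\E g\big).$$
This is twice a sum of four linear contractions of the $4$-norm, so $\Psi_\lambda/8$ satisfies \eqref{eq:lip}. A standardized optimal pair has norm one and value $\rhor-\lambda$. Use Theorem~\ref{thm:smooth} to optimize $\Psi_\lambda$ within $\eps/4$, for every multiple $\lambda\in[0,1]$ of $\eps/2$. If $\rhor\ge\eps/2$, one such $\lambda$ lies in $(\rhor-\eps,\rhor-\eps/2]$. For this $\lambda$ the output has $\Psi_\lambda>0$. Its two functions are therefore non-constant and have correlation greater than $\lambda$.

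If $\rhor<\eps/2$, then $\rho_b\ge\rhor-\eps/2$ by Lemma~\ref{lem:neg}. It then suffices to find up-sets with correlation at least $\rho_b-\eps/2$. Put $\delta=\eps/16$. Let $A$ be an up-set with $0<\Pr(A)\le1/2$, and let $\mu$ be the power of two with $\mu/2<\Pr(A)\le\mu$. For each of the $w$ chains $C$, round $\Pr(A\cap C)$ down to a multiple of $\delta^2\mu/w$, and take the shortest top segment of $C$ having at least this probability. These segments generate an up-set $A'\subseteq A$ with $\Pr(A\setminus A')\le\delta^2\mu$. Since $\Var1_A\ge\mu/4$, the standardized indicators of $A$ and $A'$ are within $4\delta$ in the $2$-norm. There are $\poly$ choices of $\mu$, and for each there are at most $\binom{w+w/\delta^2}{w}=(2/\eps)^{O(w)}$ choices of the rounded values. Up-sets of probability above $1/2$ are treated through their complements in the reversed order. Make the same list for $\cY$. Some listed pair has correlation at least $\rho_b-8\delta=\rho_b-\eps/2$. We run both procedures and return the best non-constant pair.

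(ii) Let $Tf=\E[f|Y]$, and let $\Pi$ be the projection onto the cone of monotone functions on $\cY$ in the $2$-norm. It is given by a convex quadratic program, so it is computable exactly in polynomial time. As the cone contains all constants, $\Pi$ preserves means and commutes with adding constants. For centered $f$, the number $\|\Pi Tf\|_2$ is the maximum of $\Cov(f,g)$ over monotone $g$ with $\Var g\le1$. Hence $(\rhor^+)^2$ is the maximum of $\Var(\Pi Tf)/\Var f$ over non-constant monotone $f$. For $\lambda\in[0,1]$, put
$$\Psi_\lambda(f)=\Var(\Pi Tf)-\lambda\Var f=\|\Pi Tf\|_2^2-(\E f)^2-\lambda\Var f.$$
The gradient of $\|\Pi v\|_2^2$ is $2\Pi v$, so
$$\nabla\Psi_\lambda(f)=2\E[\Pi Tf|X]-2\lambda f-2(1-\lambda)\E f.$$

We check that $\Pi$ is a contraction in the $4$-norm; contraction properties of this kind are known, see \cite{YB} for total orders. Let $a=\Pi v$, $b=\Pi v'$ and $d=a-b$. For small $t>0$, both $a-td^3$ and $b+td^3$ are non-decreasing in $a$ and in $b$ on a box containing all their values. So both are monotone functions on $\cY$. The optimality conditions for $a$ and $b$ give $\langle v-a,d^3\rangle\ge0\ge\langle v'-b,d^3\rangle$. Thus
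$$\|d\|_4^4\le\langle v-v',d^3\rangle\le\|v-v'\|_4\|d\|_4^3.$$

It follows that $\Psi_\lambda/4$ satisfies \eqref{eq:lip}. Optimize it over the same grid of $\lambda$ as in (i). Return the largest $\lambda$ for which a positive value is found, or $0$ if there is none. A positive value implies $\lambda<(\rhor^+)^2$, and one is found whenever $\lambda\le(\rhor^+)^2-\eps/2$.
\end{proof}

The algorithm for Theorem~\ref{thm:smooth} adds one layer at a time. It combines two familiar devices: linearizing at a guessed point, as in \cite{AKK}, and trimming the states of a dynamic program, as in \cite{IK}. The layers already chosen have a small net in the $4$-norm, and those still to come have a small net in the dual $4/3$-norm. The loss in one step is the \emph{product} of the two radii, so nets of precision $\sqrt\eps$ are enough.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Integrating \eqref{eq:lip} along segments and using H\"older's inequality gives
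\begin{align}
|\Psi(h+u)-\Psi(h)-\langle\nabla\Psi(h),u\rangle|&\le\|u\|_4\|u\|_{4/3},\label{eq:taylor}\\
|\Psi(h+u+v)-\Psi(h+u)-\Psi(h+v)+\Psi(h)|&\le\|u\|_4\|v\|_{4/3}.\label{eq:mixed}
\end{align}
We need the following covering of a single layer, which is proved afterwards.

\begin{lemma}\label{lem:cells}
Given a rational $\mu>0$ and an integer $k\ge1$, one can list in time $2^{O(wk)}\poly$ a family of $2^{O(wk)}$ non-empty polytopes, called cells, with the following properties:
\begin{itemize}
\item the cells cover $\cB(\mu)$ and are contained in $\cB(2\mu)$;
\item each cell is given as $\{f\text{ monotone}:f^-\le f\le f^+\}$, where $f^\pm$ take values in $\frac1k\mathbb Z$;
\item each cell has diameter $O(\mu^{1/4}/k)$ in the $4$-norm and $O(\mu^{3/4}/k)$ in the $4/3$-norm.
\end{itemize}
\end{lemma}

Let $k$ be a power of two, to be fixed at the end. Let $\mathcal A$ be the set of powers of two in $[1/M,2^9]$. For $0\le\ell<M$ and $\alpha\in\mathcal A$, an \emph{$(\ell,\alpha)$-cell} is a cell for $\cB(\mu_\ell)$ multiplied by $\alpha8^{2\ell}$. Its diameter is
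\begin{equation}\label{eq:diam}
O(\alpha8^{\ell}/k)\ \text{ in the $4$-norm},\qquad O(\alpha8^{-\ell}/k)\ \text{ in the $4/3$-norm}.
\end{equation}
Define the sets of possible pasts and futures as the Minkowski sums
$$\mathcal P(\ell,\alpha)=\sum_{0\le j\le\ell}2^{\ell-j}\alpha8^{2j}\cB(2\mu_j),\qquad
\mathcal F(\ell,\alpha)=\sum_{\ell<j<M}2^{j-\ell}\alpha8^{2j}\cB(\mu_j),$$
where an empty sum is $\{0\}$.

We approximate the $j$th summand as follows. Let $d=|j-\ell|$. If $2^d\le k$, apply Lemma~\ref{lem:cells} with $k/2^d$ in place of $k$, and take one vertex of each scaled cell. If $2^d>k$, take only the zero function. In both cases the error is
\begin{align*}
O(2^d\alpha8^{2j}\cdot8^{-j}2^d/k)&=O(2^{-d}\alpha8^{\ell}/k)&&\text{in the $4$-norm, for }j\le\ell,\\
O(2^d\alpha8^{2j}\cdot8^{-3j}2^d/k)&=O(2^{-d}\alpha8^{-\ell}/k)&&\text{in the $4/3$-norm, for }j>\ell.
\end{align*}
The number of combined choices is $\prod_{2^d\le k}2^{O(wk/2^d)}=2^{O(wk)}$. Summing the errors over $d$, we obtain an absolute constant $C_1$ such that:
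\begin{itemize}
\item[(P)] $\mathcal P(\ell,\alpha)$ is covered by $2^{O(wk)}$ balls of radius $C_1\alpha8^\ell/k$ in the $4$-norm;
\item[(F)] we can list a set $\mathcal N(\ell,\alpha)$ of $2^{O(wk)}$ functions such that every member of $\mathcal F(\ell,\alpha)$ is within $C_1\alpha8^{-\ell}/k$ of one of them in the $4/3$-norm.
\end{itemize}
Now run Algorithm~\ref{alg}.

\begin{algorithm}[t]
$\mathcal D(-1,\alpha)\leftarrow\{0\}$ for all $\alpha\in\mathcal A$\;
\For{$\ell=0,\dots,M-1$ in turn, and all $\alpha\in\mathcal A$}{
 $\mathcal D(\ell,\alpha)\leftarrow\emptyset$\;
 \For{all $c\in\mathcal N(\ell,\alpha)$}{
  $V\leftarrow\emptyset$\;
  \For{all $\alpha'\in\mathcal A\cap\{\alpha/2,\alpha,2\alpha\}$, $a\in\mathcal D(\ell-1,\alpha')$ and $(\ell,\alpha)$-cells $Z$}{
   choose a vertex $z$ of $Z$\;
   find a vertex $b$ of $Z$ maximizing $\langle\nabla\Psi(a+z+c),b\rangle$\;
   add $a+b$ to $V$\;
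  }
  \While{$V\ne\emptyset$}{
   choose $v\in V$ maximizing $\Psi(v+c)$, and add it to $\mathcal D(\ell,\alpha)$\;
   delete from $V$ all $v'$ with $\|v'-v\|_4\le2C_1\alpha8^\ell/k$\;
  }
 }
}
return a maximizer of $\Psi$ in $\bigcup_\alpha\mathcal D(M-1,\alpha)$\;
\caption{Optimizing over monotone functions, layer by layer}\label{alg}
\end{algorithm}

We first bound the running time. The sets $\cB(\mu)$ are closed under multiplication by numbers in $[0,1]$, and $\alpha'\le2\alpha$. By induction on $\ell$, every function added to $V$ therefore lies in $\mathcal P(\ell,\alpha)$. In particular, it is monotone. For a fixed $c$, no two retained functions lie in the same ball of (P). Hence $|\mathcal D(\ell,\alpha)|\le2^{O(wk)}$, with a constant independent of $\ell$. The vertices of a cell in Lemma~\ref{lem:cells} take values in $\frac1k\mathbb Z$. So all stored values are dyadic rationals with $O(M+\log k)$ bits. Each $b$ is found by linear programming, and the total time is $2^{O(wk)}\poly$.

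To bound the error, fix a monotone $f$ with $\|f\|_2\le1$, and take $f_\ell$ and $\alpha_\ell$ from Lemma~\ref{lem:layers}. Put $c_\ell=\sum_{j>\ell}f_j$, so that $c_{-1}=f$ and $c_{M-1}=0$. For $\ell\ge0$ we have $c_\ell\in\mathcal F(\ell,\alpha_\ell)$. Starting from $a_{-1}=0$ and $\alpha_{-1}=\alpha_0$, we find $a_\ell\in\mathcal D(\ell,\alpha_\ell)$ with
\begin{equation}\label{eq:step}
\Psi(a_\ell+c_\ell)\ge\Psi(a_{\ell-1}+c_{\ell-1})-O(\alpha_\ell^2/k^2).
\end{equation}
Let $c\in\mathcal N(\ell,\alpha_\ell)$ approximate $c_\ell$ as in (F), and let $Z$ be an $(\ell,\alpha_\ell)$-cell containing $f_\ell$. Let $z$ and $b$ be the vertices chosen for $c$, $Z$ and $a=a_{\ell-1}$. Apply \eqref{eq:taylor} at $h=a_{\ell-1}+z+c$, once with $u=b-z$ and once with $u=f_\ell-z$. By \eqref{eq:diam} and the choice of $b$,
$$\Psi(a_{\ell-1}+b+c)\ge\Psi(a_{\ell-1}+f_\ell+c)-O(\alpha_\ell^2/k^2).$$
Let $a_\ell$ be the retained function that caused $a_{\ell-1}+b$ to be deleted from $V$; the two may be equal. Then
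$$\Psi(a_\ell+c)\ge\Psi(a_{\ell-1}+b+c),\qquad\|a_\ell-a_{\ell-1}-f_\ell\|_4=O(\alpha_\ell8^\ell/k).$$
Now apply \eqref{eq:mixed} with $h=a_{\ell-1}+f_\ell+c$, $u=a_\ell-a_{\ell-1}-f_\ell$ and $v=c_\ell-c$. We have shown that $\Psi(h+u)-\Psi(h)\ge-O(\alpha_\ell^2/k^2)$, and also $\|u\|_4\|v\|_{4/3}=O(\alpha_\ell^2/k^2)$. Hence $\Psi(h+u+v)-\Psi(h+v)\ge-O(\alpha_\ell^2/k^2)$, which is \eqref{eq:step}.

Summing \eqref{eq:step} and using $\sum\alpha_\ell^2\le2^{18}$ gives $\Psi(a_{M-1})\ge\Psi(f)-O(1/k^2)$. A suitable $k=O(1/\sqrt\eps)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We begin with a non-decreasing right-continuous function $\phi:[0,1)\to[-1,1]$. Here the bound is classical, as is the use of adaptive dyadic partitions; see \cite{BS} and \cite[Theorem~2.7.5]{VW}. We give a construction that can be enumerated.

For each integer $i\in(-k,k]$, put a mark at the first point where $\phi\ge i/k$, if there is one. There are at most $2k$ marks, counted with multiplicity. Cut $[0,1)$ into $k$ equal half-open intervals, and record the number of marks in each. This takes $O(k)$ bits. Whenever an interval of length $2^{-d}/k$ holds $j>2^{d/3}$ marks, halve it and record the number of marks in its left half. This takes
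$$\lceil\log_2(j+1)\rceil\le2\sqrt j\le2j\,2^{-d/6}$$
bits. The intervals of a given depth $d$ are disjoint, so together they use at most $4k2^{-d/6}$ bits. The whole record thus has $O(k)$ bits.

On a final interval with $j$ marks inside it and $j'$ marks to its left,
$$-1+j'/k\le\phi\le-1+(j'+j+1)/k.$$
Call these bounds $\phi^-$ and $\phi^+$. They depend only on the record. Final intervals satisfy $j^3\le2^d$, so summing over them gives, for every well-formed record,
\begin{equation}\label{eq:bracket}
\int_0^1(\phi^+-\phi^-)^4=k^{-5}\sum2^{-d}(j+1)^4\le8k^{-5}\sum(j+2^{-d})\le24k^{-4}.
\end{equation}

Now partition $\cX$ into at most $w$ chains. Represent the elements $x$ of each chain, in increasing order, by consecutive half-open intervals of lengths $p(x)$. On each chain, a function $f\in\cB(\mu)$ becomes a non-decreasing step function. It is negative on an initial segment and positive on a final segment. Round the lengths of these segments up to multiples of $\mu/(2w)$. The rounded lengths add up to at most $2\mu$, so there are $2^{O(w)}$ possibilities for them. In each chain, take the union of the two enlarged segments. If it is non-empty, close the gap between them, rescale to $[0,1)$, and form the record of $f$.

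Given the rounded lengths and one record per chain, define the cell to consist of all monotone $f:\cX\to[-1,1]$ whose step functions vanish outside the segments and obey the recorded bounds inside them. These conditions have the required form $f^-\le f\le f^+$. There are $2^{O(wk)}$ cells, and we discard the empty ones by linear programming. The cells cover $\cB(\mu)$ and lie in $\cB(2\mu)$. If $v$ is the difference of two members of a cell, then $\|v\|_4^4\le48\mu/k^4$ by \eqref{eq:bracket}. Also $\Pr(v\ne0)\le2\mu$, so H\"older's inequality gives $\|v\|_{4/3}\le(2\mu)^{1/2}\|v\|_4$.
\end{proof}

\subsection{Exact computation}

\begin{theorem}\label{thm:exact}
For arbitrary finite partial orders, $\rhor(X;Y)$ can be computed exactly, as an algebraic number, in time $16^{|\cX|+|\cY|}\poly$.
\end{theorem}

The reduction to the maximal correlation of merged alphabets is that of \cite{EG}. The saving comes from the fact that few mergers are needed. They correspond to faces of the cone of monotone functions (compare \cite{Stanley}), and we encode each by a linear number of bits. Maximal correlations are non-negative, so negative values of CMC need the separate treatment given by Lemma~\ref{lem:neg}.

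\begin{proof}
Let $n=|\cX|$. For monotone $f$, let $E_f$ be the set of relations $x\prec x'$ with $f(x)=f(x')$. Choose a spanning forest of the graph $(\cX,E_f)$, and let $v$ be the sum of $1_{\{x'\}}-1_{\{x\}}$ over its edges $x\prec x'$. A monotone $h$ satisfies $\sum_xv(x)h(x)=0$ if and only if it is constant on the components of the forest. Since $f$ is such a function, $E_f$ is exactly the set of relations on which all these $h$ give equality. Thus $E_f$ can be recovered from $v$ by linear programming. The vector $v$ is a difference of two non-negative integer vectors with sums at most $n-1$. There are at most $\binom{2n-1}{n}^2\le16^n$ such differences. So we can list at most $16^n$ sets of relations that include every $E_f$. Do the same for $\cY$.

For each pair of listed sets, merge the related symbols. If both merged variables are non-constant, compute their maximal correlation $\sigma$. If $\sigma>0$, compute one optimal pair, and record $\sigma$ if this pair or its negative is monotone. These steps are eigenvector computations and sign tests for a rational matrix, and take polynomial time. Also compute $\rho_b$ by trying all pairs of subsets. Return the largest of $\rho_b$ and the recorded numbers.

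The output is at most $\rhor$, and it equals $\rhor$ if $\rhor\le0$, by Lemma~\ref{lem:neg}. Suppose $\rhor>0$. Among the standardized optimal pairs, choose $(f,g)$ with $|E_f|+|E_g|$ as large as possible. Let $\mathcal U$ and $\mathcal V$ be the spaces of centered functions of the corresponding merged symbols. Define $A:\mathcal U\to\mathcal V$ by $\langle Au,v\rangle=\Cov(u,v)$. All pairs in $\mathcal U\times\mathcal V$ near $(f,g)$ are monotone, so $Af=\rhor g$ and $A^*g=\rhor f$. Let $(\tilde f,\tilde g)$ be the standardized top singular pair computed for this merger, with singular value $\sigma\ge\rhor$. Choose its sign so that $\langle f,\tilde f\rangle\ge0$, and put
$$(f_t,g_t)=(1-t)(f,g)+t(\tilde f,\tilde g),\qquad0\le t\le1.$$
If $\sigma>\rhor$, then $f\perp\tilde f$ and $g\perp\tilde g$. The correlation of $f_t$ and $g_t$ is then
$$\frac{(1-t)^2\rhor+t^2\sigma}{(1-t)^2+t^2}>\rhor$$
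for $t>0$, which is impossible for small $t$. So $\sigma=\rhor$. Now $f_t\ne0$, $Af_t=\rhor g_t$ and $A^*g_t=\rhor f_t$, so the correlation equals $\rhor$ for all $t$. If $(\tilde f,\tilde g)$ were not monotone, the last monotone pair on the segment would be optimal and would satisfy more equalities than $(f,g)$. Hence it is monotone, and $\rhor$ is recorded.
\end{proof}

\section{CMC, Maximum cuts and Satisfiability}

In this section $s$ is the number of clauses of a 3-SAT instance.

\begin{theorem}\label{thm:hard}
It is NP-hard to approximate $\rhor(\pi)$ within $m^{-5}$ for permutations $\pi$ of $\{1,\dots,m\}$. Moreover, the following hold for all constants $c,c'>0$.
\begin{enumerate}
\item[(i)] If CMC on two total orders of size $n$ can be computed exactly in time $2^{O(n^c)}\poly$, then 3-SAT can be solved in time $2^{O(s^c)}$.
\item[(ii)] If the CMC of permutations can be approximated within $\eps$ in time $2^{O(\eps^{-c})}\poly$, then 3-SAT can be solved in time $2^{O(s^\beta)}$ for every $\beta>2c$.
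\item[(iii)] If CMC on orders of width $w$ can be approximated within $\eps$ in time $2^{O(w^c\eps^{-c'})}\poly$, then 3-SAT can be solved in time $2^{O(s^\beta)}$ for every $\beta>c$.
\end{enumerate}
\end{theorem}

In particular, no algorithm runs in time polynomial in both the input length and $1/\eps$, unless $\mathrm P=\mathrm{NP}$.

We use two standard forms of the hardness of Max-Cut. There are an integer $\Delta$ and a rational $\zeta\in(0,1)$ for which the following holds. A 3-SAT instance can be mapped in polynomial time to a threshold $t_0$ and a multigraph with $N$ vertices and degrees at most $\Delta$. Its maximum cut $\mc$ is at least $t_0$ if the instance is satisfiable, and we can arrange either of the following:
\begin{enumerate}
\item[(A)] $N=O(s)$, and $\mc\le t_0-1$ if the instance is unsatisfiable;
\item[(B)] $N\le s(\log s)^{O(1)}$, and $\mc\le t_0-\zeta N$ if the instance is unsatisfiable.
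\end{enumerate}
Both come from the linear-size gap-preserving reductions of \cite{PY}. For (B), these are preceded by the PCP theorem with quasi-linear length \cite{BSS,Dinur}.

From here on, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ is the operator norm of a matrix, and $J$ is the all-ones matrix. For a symmetric $n\times n$ matrix $Q$, let
$$\opt(Q)=\max_{z\in[-1,1]^n}z^TQz.$$
Call $Q$ \emph{$D$-admissible} if $\|Q\|\le1$, its absolute row sums are at most $D$, and its off-diagonal entries are at least $-D/n$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The proof rests on two lemmas, which are proved afterwards. The first encodes a quadratic form in a joint distribution. Probabilities cannot be negative, and this costs a factor $D$ in precision.

\begin{lemma}\label{lem:embed}
Let $Q$ be a rational $D$-admissible matrix of order $n$, where $D\ge1$ is an integer. Let $K\ge6$ and $k\ge8$ be integers with $k\mid n$. Let $\cX=\cY$ consist of $n/k$ mutually incomparable chains, each with $2k+1$ elements. In polynomial time one can compute a pmf with uniform marginals and a number $\Gamma=\Theta((D+K)nk^2)$ such that $\rhor\ge\frac12$ and
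$$\Big|\Gamma\big(\rhor-\tfrac12\big)-\opt(Q)\Big|=O\Big(\frac{\opt(Q)}{k}+\frac nK\Big).$$
The implied constants are absolute. If $D$, $K$ and a common denominator of $Q$ are polynomial in $n$, then so is a common denominator of the pmf.
\end{lemma}

The Laplacian of a sparse graph needs $D$ of order $n$. The second lemma lowers $D$ to an arbitrarily small power of $n$.

\begin{lemma}\label{lem:gadget}
Fix an integer $r\ge1$. From a 3-SAT instance one can compute in polynomial time a rational $\tau$ and a list of $D$-admissible matrices of a common order $n\le s(\log s)^{O(1)}$, with $D=O(n^{1/(2r)})$ and with a common denominator polynomial in $n$. If the instance is satisfiable, some listed $Q$ has $\opt(Q)\ge\tau$. Otherwise every listed $Q$ has $\opt(Q)\le\tau-\Omega(n)$. The implied constants may depend on $r$.
\end{lemma}

Take the graph in (A). Let $Q$ be its Laplacian divided by $2\Delta$, padded with zeros to order $n=CN$, where $C$ is a large integer constant. This matrix is $n$-admissible, and $\opt(Q)=2\,\mc/\Delta\le N$. Apply Lemma~\ref{lem:embed} with $k=n$ and $K=Cn$. The error term is $O(1/C)$, and $\Gamma=\Theta(n^4)$. So for large $C$, the integer $\mc$ is determined by an estimate of $\rhor$ within a small constant times $n^{-4}$. The two orders are chains of size $O(s)$, which proves (i). Lemma~\ref{lem:perm} turns the pmf into a permutation with the same CMC, of size $m$ with $n\le m\le n^{O(1)}$. This proves the NP-hardness statement.

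For (ii), apply Lemma~\ref{lem:embed} to each matrix of Lemma~\ref{lem:gadget}, with $k=n$ and with $K$ a large constant depending on $r$. As $\opt(Q)\le n$, the error term is less than a quarter of the gap when $n$ is large. Satisfiability is thus decided by estimates of $\rhor$ within some
$$\eps=\Theta(n/\Gamma)=\Omega(n^{-2-1/(2r)}).$$
By Lemma~\ref{lem:perm}, the instances may be taken to be permutations of polynomial size. The assumed algorithm then solves 3-SAT in time $2^{O(n^{2c+c/(2r)})}s^{O(1)}$. Choose $r$ with $2c+c/(2r)<\beta$.

For (iii), let both $k$ and $K$ be large constants depending on $r$. Pad the matrices with zeros so that $k\mid n$; this at most doubles $D$. Now $w\le n$, and some $\eps=\Omega(n^{-1/(2r)})$ suffices. The time is $2^{O(n^{c+c'/(2r)})}s^{O(1)}$, and we choose $r$ with $c+c'/(2r)<\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $\nu=|\cX|\le3n$, and let $h(x)\in\{-k,\dots,k\}$ be the position of $x$ in its chain. Call $x$ an \emph{anchor} if $h(x)\equiv k\pmod2$, and \emph{free} otherwise. There are $n$ free points, each lying between two anchors, and we index $Q$ by them. Writing $A$ for the set of anchors, we have
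$$|A|\ge n,\quad\sum_Ah=\sum_{\cX}h=0,\quad\sum_Ah^2=\frac{n(k+1)(k+2)}3,\quad|h|^2=\frac{n(k+1)(2k+1)}3.$$
For a function $f$, let $Pf=a+th$ be its least-squares affine fit on the anchors:
$$a=\frac1{|A|}\sum_Af,\qquad t=\frac{\sum_Ahf}{\sum_Ah^2}.$$
Every entry of the matrix $P$ is at most $4/n$ in absolute value. Let $u=f-Pf$, and let $e$ and $z$ be the restrictions of $u$ to the anchors and to the free points.

Let $S$ be the block-diagonal matrix with blocks $Q$ on the free points and $-KI$ on the anchors. Put $S'=(I-P)^TS(I-P)$. Then $S'$ annihilates constants, and
$$f^TS'f=z^TQz-K|e|^2.$$
The absolute row sums of $S$ are at most $D'=D+K$. So in absolute value the entries of $SP$ are at most $4D'/n$, and those of $P^TSP$ are at most $48D'/n$. Hence the entries of $S'-S$ are at most $56D'/n$. It follows that $\|S'\|\le169D'$, and that the off-diagonal entries of $S'$ are at least $-57D'/n$. Define
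$$T=\frac12I+\frac1{2\nu}J+\frac{S'}{400D'},\qquad p(x,y)=\frac{T_{xy}}\nu,\qquad\Gamma=400D'|h|^2.$$
The matrix $T$ is symmetric and positive definite, and its rows sum to one. Its off-diagonal entries are positive, because $1/6>57/400$. So $p$ is a pmf with uniform marginals. The claim on denominators follows from the formulas.

For centered $f$ and $g$, positive definiteness gives $f^TTg\le\sqrt{f^TTf\cdot g^TTg}$. Thus CMC is attained with $f=g$, and
\begin{equation}\label{eq:ratio}
\Gamma\big(\rhor-\tfrac12\big)=\max_f\ \frac{|h|^2}{|f-\E f|^2}\,\big(z^TQz-K|e|^2\big),
\end{equation}
where $f$ is monotone and non-constant. Since $3\sqrt n\le4|h|/k$, we also have
\begin{equation}\label{eq:denom}
1-\frac4k\le\frac{|f-\E f|}{|h|}\le1+\frac4k\qquad\text{whenever }t=1\text{ and }|u|\le3\sqrt n.
\end{equation}

For a lower bound, let $f$ be $h$ plus an optimal vector in $[-1,1]^n$, placed on the free points. This function is monotone, with $t=1$ and $e=0$. So \eqref{eq:ratio} is at least $\opt(Q)/(1+4/k)^2\ge0$.

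For an upper bound, let $f$ attain the maximum. Monotonicity gives $t\ge0$. For a free point $x$ with neighbors $x^-\prec x\prec x^+$, it also gives
$$e(x^-)-t\le z(x)\le e(x^+)+t.$$
Each anchor has at most two free neighbors, so $|z-[z]_t|^2\le2|e|^2$. Using $\|Q\|\le1$, we obtain
\begin{equation}\label{eq:num}
0\le z^TQz-K|e|^2\le t^2\opt(Q)+2\sqrt{2n}\,t|e|-(K-2)|e|^2.
\end{equation}
As $\opt(Q)\le n$ and $K\ge6$, this forces $|e|\le t\sqrt n$. Hence $|z|\le(1+\sqrt2)t\sqrt n$ and $|u|\le3t\sqrt n$. Since $f$ is not constant, $t>0$, and we scale $f$ so that $t=1$. The right side of \eqref{eq:num} is then at most $\opt(Q)+2n/(K-2)$. By \eqref{eq:denom}, the value of \eqref{eq:ratio} is at most $(\opt(Q)+3n/K)/(1-4/k)^2$. The two bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We construct a matrix $W$ of bounded norm whose entries are almost non-negative, but whose resolvent has negative entries of constant size. Maximizing over auxiliary variables will make this resolvent appear, and it will supply the negative coefficients needed for Max-Cut. We use three known results.
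\begin{itemize}
\item \emph{Weil's bound} \cite[Theorem~5.38]{LN}. If $q$ is a power of two and $F\in\F_q[x]$ has odd degree, then $|\sum_{x\in\F_q}(-1)^{\Tr F(x)}|\le(\deg F-1)\sqrt q$. Here $\Tr$ is the trace to $\F_2$.
\item \emph{Restricted invertibility} \cite{BT}, in the constructive form of \cite{SS}. Let $H$ be a positive semidefinite matrix of order $m$ with unit diagonal, and let $0<\delta<1$. In polynomial time one can find a principal submatrix of order at least $\lfloor\delta^2m/\|H\|\rfloor$ whose eigenvalues are at least $(1-\delta)^2$.
\item \emph{Four-wise independence} \cite{ABI}. In time polynomial in $N$ one can list vectors in $\F_2^N$ such that any four coordinates of a random listed vector are independent and uniform.
\end{itemize}
Take the graph in (B), with $N$ vertices and edge multiset $\mathcal E$. Fix the constants
$$\theta=\tfrac18(2r)^{-2r-1},\qquad\gamma_0=\theta^{2r}/4,\qquad\eta=\gamma_0/\Delta,\qquad\xi=\eta\zeta/5.$$

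\emph{Step 1: the resolvent.} Let $q$ be a power of four, let $G=\F_q^r\times\F_2$, and put
$$\omega(x)=\big(x,x^3,\dots,x^{2r-1},\Tr(x^{2r+1})\big)\in G\qquad(x\in\F_q).$$
For $g,g'\in G$, let $B(g,g')$ be the number of $x$ with $g+g'=\omega(x)$. Define
$$W=q^{-1/2}\Big(B-\frac q{|G|}J\Big).$$
The entries of $W$ are at least $-\sqrt q/|G|$, and its absolute row sums are at most $2\sqrt q$. Its eigenvectors are the characters of $G$. The trivial character has eigenvalue zero. Every other eigenvalue is $q^{-1/2}\sum_x(-1)^{\Tr F(x)}$ for some $F$ of odd degree at most $2r+1$. Hence $\|W\|\le2r$.

Let $g_0=(0,\dots,0,1)$. The argument for the minimum distance of BCH codes shows that $g_0$ is not a sum of $j\le2r$ vectors $\omega(x_i)$. Indeed, suppose the first $r$ coordinates of such a sum vanish. Let $O$ be the set of non-zero elements that occur an odd number of times among the $x_i$. The power sums of $O$ of degrees $1,\dots,2r$ all vanish, the even ones by squaring. Since $|O|\le2r$, the Vandermonde determinant forces $O=\emptyset$. So the last coordinate of the sum vanishes too.

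For $j\ge1$ we have $W^j=q^{-j/2}(B^j-q^jJ/|G|)$. Therefore
$$W^j(0,g_0)=-\tfrac12q^{j/2-r}\qquad(1\le j\le2r).$$
Put $R=(I-\theta W)^{-1}=\sum_{j\ge0}\theta^jW^j$. Both $R$ and $R^{-1}$ are positive definite with norm at most $2$, and
$$R(0,g_0)\le-\tfrac12\theta^{2r}+\sum_{j>2r}(2r\theta)^j\le-\tfrac12\theta^{2r}+2(2r\theta)^{2r+1}=-\gamma_0.$$
The entry $R(g,g')$ depends only on $g+g'$. Splitting $G$ by its last coordinate, we can thus write
$$R=\begin{pmatrix}\gamma'I+E_0&-\gamma I+E_1\\-\gamma I+E_1&\gamma'I+E_0\end{pmatrix},\qquad\gamma\ge\gamma_0,\quad\gamma'>0.$$
Here $E_0$ and $E_1$ are symmetric matrices indexed by $\F_q^r$, with zero diagonal and norm at most $4$.

\emph{Step 2: making $E_0$ and $E_1$ small.} Apply restricted invertibility with $\delta=\xi/16$ to the four matrices $I\pm E_0/4$ and $I\pm E_1/4$ in turn, each time restricted to the indices kept so far. On the final index set $\pm E_i/4$ has eigenvalues at least $-2\delta$, so both $E_i$ have norm at most $\xi/2$ there. This set has at least $N$ elements once $q^r/N$ exceeds a constant depending on $\xi$. Take the least such power of four $q$, so that $|G|=\Theta(N)$. Identify the vertices of the graph with $N$ of the kept indices.

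\emph{Step 3: the quadratic forms.} The variables are $u\in[-1,1]^G$ and $y_{v,i}\in[-1,1]$, where $v$ is a vertex and $i\in\F_2$. For $\sigma\in\F_2^N$, let $y^\sigma\in\mathbb R^G$ have the entry $y_{v,i}$ at position $(v,i+\sigma_v)$, and zeros elsewhere. Let $\kappa$ be an integer constant with $384|G|/\kappa^2\le\xi N$. Define
\begin{align*}
\Phi(y)&=\eta\sum_{vv'\in\mathcal E}(y_{v,0}y_{v',1}+y_{v,1}y_{v',0}),\\
Q_\sigma(y,u)&=\Phi(y)+2\kappa u^Ty^\sigma-\kappa^2u^T(I-\theta W)u.
\end{align*}
The matrix of $Q_\sigma$ has order $n=2N+|G|=\Theta(N)$, norm $O(1)$, and absolute row sums $O(\sqrt q)$. Its only negative off-diagonal entries come from $W$, and they are at least $-O(\sqrt q/n)$. After division by an integer constant $C_2$, it is therefore $D$-admissible with $D=O(\sqrt q)=O(n^{1/(2r)})$. Since $\sqrt q$ is an integer, its entries have a common denominator polynomial in $n$. Our list consists of these matrices, with $\sigma$ running through a four-wise independent family.

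\emph{Step 4: their maxima.} Completing the square gives
\begin{equation}\label{eq:square}
Q_\sigma(y,u)=\Phi(y)+(y^\sigma)^TRy^\sigma-(\kappa u-Ry^\sigma)^TR^{-1}(\kappa u-Ry^\sigma).
\end{equation}
By Step 2, the sum of the first two terms is within $\xi|y|^2\le2\xi N$ of
$$H(y)=\Phi(y)+\gamma'|y|^2-2\gamma\sum_vy_{v,0}y_{v,1}.$$
This function is convex in each coordinate, so its maximum $H^*$ over the cube is attained at a sign vector. If $y_{v,0}=y_{v,1}$, then changing one of these two signs gains $4\gamma$ in the last term and loses at most $2\eta\Delta\le2\gamma$ in $\Phi$. So a maximizing sign vector has $y_{v,1}=-y_{v,0}$ for all $v$, and
$$H^*=2(\gamma+\gamma')N-2\eta|\mathcal E|+4\eta\,\mc.$$
By \eqref{eq:square}, $\max Q_\sigma\le H^*+2\xi N$ for every $\sigma$.

In the other direction, we must keep $u$ inside the cube, and this is the purpose of $\sigma$. Fix a maximizing sign vector $y$. For each $g\in G$,
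$$(Ry^\sigma)(g)=\sum_v(-1)^{\sigma_v}y_{v,0}\big(R(g,(v,0))-R(g,(v,1))\big).$$
The squares of the coefficients add up to at most $2\|R\|^2\le8$. By four-wise independence, the fourth moment of this sum is at most $3\cdot8^2=192$. So some listed $\sigma$ has $\sum_g(Ry^\sigma)(g)^4\le192|G|$. For this $\sigma$, take $u=[Ry^\sigma]_\kappa/\kappa$. Since $(t-[t]_\kappa)^2\le t^4/\kappa^2$ for all real $t$, the term subtracted in \eqref{eq:square} is at most $384|G|/\kappa^2\le\xi N$. Hence $\max Q_\sigma\ge H^*-3\xi N$.

Finally, put
$$\tau=\big(2(\gamma+\gamma')N-2\eta|\mathcal E|+4\eta t_0-3\xi N\big)/C_2,$$
which is computed by inverting $I-\theta W$. For a satisfiable instance, some listed matrix has optimum at least $\tau$. For an unsatisfiable one, every listed matrix has optimum at most $\tau-(4\eta\zeta-5\xi)N/C_2=\tau-3\eta\zeta N/C_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Renyi} A. R\'enyi, ``On measures of dependence,'' Acta Math. Acad. Sci. Hungar., 10, 441--451, 1959.

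\bibitem{Witsenhausen} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' SIAM J. Appl. Math., 28, 100--113, 1975.

\bibitem{KMS} G. Kimeldorf, J. H. May, and A. R. Sampson, ``Concordant and discordant monotone correlations and their evaluation by nonlinear optimization,'' Technical Report 80-20, University of Pittsburgh, 1980.

\bibitem{EG} O. Etesami and A. Gohari, ``On the monotone measure of correlation,'' arXiv:1511.04191, 2015.

\bibitem{CLS} D. Chhetry, J. de Leeuw, and A. R. Sampson, ``Monotone correlation and monotone disjunct pieces,'' SIAM J. Matrix Anal. Appl., 11, 361--368, 1990.

\bibitem{BGS} G. Barbarino, N. Gillis, and D. Sossa, ``Computing the least cone-constrained singular value of matrices,'' arXiv:2504.04069, 2025.

\bibitem{Kumabe} S. Kumabe, ``Single-exponential FPT algorithms for minimum bisection and matching cut via a new unbreakable decomposition,'' arXiv:2611.05982, 2026.

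\bibitem{YB} F. Yang and R. F. Barber, ``Contraction and uniform convergence of isotonic regression,'' Electron. J. Statist., 13, 646--677, 2019.

\bibitem{AKK} S. Arora, D. Karger, and M. Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' J. Comput. System Sci., 58, 193--210, 1999.

\bibitem{IK} O. H. Ibarra and C. E. Kim, ``Fast approximation algorithms for the knapsack and sum of subset problems,'' J. ACM, 22, 463--468, 1975.

\bibitem{BS} M. Sh. Birman and M. Z. Solomjak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' Math. USSR-Sbornik, 2, 295--317, 1967.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{Stanley} R. P. Stanley, ``Two poset polytopes,'' Discrete Comput. Geom., 1, 9--23, 1986.

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' J. Comput. System Sci., 43, 425--440, 1991.

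\bibitem{BSS} E. Ben-Sasson and M. Sudan, ``Short PCPs with polylog query complexity,'' SIAM J. Comput., 38, 551--607, 2008.

\bibitem{Dinur} I. Dinur, ``The PCP theorem by gap amplification,'' J. ACM, 54(3), Article 12, 2007.

\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd edition, Cambridge University Press, 1997.

\bibitem{BT} J. Bourgain and L. Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' Israel J. Math., 57, 137--224, 1987.

\bibitem{SS} D. A. Spielman and N. Srivastava, ``An elementary proof of the restricted invertibility theorem,'' Israel J. Math., 190, 83--91, 2012.

\bibitem{ABI} N. Alon, L. Babai, and A. Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' J. Algorithms, 7, 567--583, 1986.

\end{thebibliography}

\end{document}
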